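\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cO}{\mathcal O}
\newcommand{\cU}{\mathcal U}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\fm}{\mathfrak m}
\newcommand{\fb}{\mathfrak b}
\newcommand{\dd}{\mathrm d}
\DeclareMathOperator{\dist}{dist}

\title{Limits of Geometric Recovery from Finitely Many Density Derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

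\begin{abstract}
Let $P_\sigma$ be the density of a uniform point on a smooth compact $d$-dimensional submanifold $M\subset\R^D$ plus Gaussian noise of level $\sigma$. Chen, Li and Yao recover tangent spaces from two derivatives of $\log P_\sigma$ and the second fundamental form from three, with error $O(\sigma^2)$ at points of $M$. We ask which power of $\sigma$ is attainable from the exact derivatives of orders $1,\dots,m$ at a single point. Put $\kappa=\big(\binom{D+m}{m}/(D-d)\big)^{1/d}$.
We first show that on every $C^\infty$ neighborhood of every submanifold, any estimator of either quantity has worst-case error at least a constant times $\sigma^{8d\kappa}$.
We then show that for $m\ge3$ the error $O(\sigma^{c\kappa-2})$ is attainable near every submanifold in an open dense set, where $c>0$ depends only on $d$ and $\min\{m,D\}$. For $m=3$ the estimator uses knowledge of a fixed neighborhood; for $m\ge4$ it does not.
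The generic local minimax exponent is therefore of order $m^{D/d}$ for fixed $D$, and of order $D^{(m-1)/d}$ for fixed $d$ and $m\ge3$. In particular, three derivatives give the exponent $\Theta(D^{2/d})$.
By contrast, if $d\ge2$ and $D-d>(d+3)/2$, the gradient and Hessian alone cannot improve the exponent $2$ for tangent spaces near any submanifold.
\end{abstract}

\section{Introduction}
Data in $\R^D$ are often modeled as noisy observations of an unknown $d$-dimensional submanifold $M$. Under Gaussian noise of level $\sigma$ the observations have a smooth density $P_\sigma$, and the geometry of $M$ leaves a trace in the derivatives of $\log P_\sigma$. This raises a question of identifiability: how accurately do finitely many of these derivatives, taken at one point, determine the nearby geometry of $M$?

Several works use the first two derivatives to locate $M$. \citet{Genovese2014} show that a density ridge lies within $O(\sigma^2\log(1/\sigma))$ of it. \citet{LiYao2026} and \citet{QiaoYao2026} obtain error $O(\sigma^2)$, with a leading displacement proportional to the mean curvature vector. Other works extract tangent structure from the gradient field \citep{Stanczuk2024,ZhaoNi2026} or extend the small-noise expansions to boundary layers \citep{Brosse2026}.

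The closest work is that of \citet{Chen2026}, who treat uniform sampling and use derivatives at a single point $y$ near $M$. Their Hessian estimator recovers the tangent space with error $O(\sigma^2)$. Their estimator based on three derivatives recovers the second fundamental form in any codimension, with error $O(\dist(y,M)+\sigma^2)$. They give no lower bounds. It is thus natural to ask whether the same derivatives contain more information, and how much is gained from further ones.

Related questions have been answered for other kinds of data. \citet{Aamari2019} establish minimax bounds for tangent spaces and curvature from point clouds, and \citet{Alvarez2018} recover curvature from local covariance matrices. Since derivatives of $\log P_\sigma$ encode posterior cumulants, our question is also a truncated moment problem. \citet{Pauwels2021} read the equations of an algebraic support from the kernel of a moment matrix. \citet{LoKhoo2024} consider generic piecewise linear curves with as many segments as ambient dimensions. They show that recovery is locally ill-posed from two moments and locally well-posed from three. Those classes are finite-dimensional. Smooth submanifolds are not, so here the quantity of interest is a rate in $\sigma$.

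In this paper we bound the exponent of this rate near every submanifold, and show that for three or more derivatives the bound has the right order near generic ones. The answer agrees with a count of parameters. The derivatives up to order $m$ have about $\binom{D+m}{m}$ entries, while the Taylor polynomial of $M$ of degree $K$ has on the order of $(D-d)K^d$ coefficients. The count itself proves neither bound, because the moment map is nonlinear and degenerates as $\sigma\to0$. Moreover, a particular coefficient, such as the slope, could be determined even when most coefficients are not.

For the lower bound, we shift the query point by $O(\sigma^2)$, which multiplies the posterior by an exponential. One perturbation of $M$ then yields, at each of many query points, a perturbation that is invisible to first order. At one of these points the tangent space must move. For the upper bound, we construct polynomials of degree $m$ that vanish to very high order on $M$ and separate it from its competitors.

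Some of the tools are borrowed. Certifying a support by a polynomial that vanishes on it is classical in moment problems; see \citet{deCastro2012}. Our interpolation condition is an analogue, for jets of submanifolds, of the double-point problem of \citet{AH1995}. Polynomials restricted to such jets are studied by \citet{Izumi2011}. The exponential examples follow the ideas of zero estimates \citep{Masser1981} and toric degenerations \citep{Ito2014}, and the descending-dimension argument in Section~\ref{sec:pf-generic} is modeled on \citet{MW1981}. We prove the versions that we need.

Section~\ref{sec:prelim} defines the problem. Section~\ref{sec:lower} states the lower bounds and Section~\ref{sec:upper} the recovery results. Section~\ref{sec:proofs} proves the theorems, and the appendices prove the lemmas.

\subsection{Main Results}
Let $a_1(M,m)$ be the supremum of the exponents $a$ for which some function of the first $m$ derivatives of $\log P_\sigma$ at $y$ recovers the tangent space with error $O(\sigma^a)$. The error must be uniform over a fixed $C^\infty$ neighborhood of $M$ and over $y$ in a tube. Define $a_2(M,m)$ in the same way for the second fundamental form. Put
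\[
q=D-d,\qquad N=\binom{D+m}{m},\qquad \kappa=(N/q)^{1/d}.
\]
\begin{itemize}
\item For every $M$ and every $m\ge1$, we have $a_j(M,m)\le 8d\kappa$ for $j=1,2$ (Theorem~\ref{th:lower}). The proof gives two nearby submanifolds, each with its uniform measure, whose derivatives agree exactly.
\item If $d\ge2$ and $q>(d+3)/2$, then $a_1(M,2)\le2$ for every $M$. If also $d\ge3$, then $a_2(M,2)=0$ (Theorem~\ref{th:hessian}).
\item For every $m\ge3$ there is an open dense set of submanifolds on which
\[
c\kappa-2\le a_j(M,m)\le 8d\kappa,\qquad j=1,2,
\]
where $c>0$ depends only on $d$ and $\min\{m,D\}$ (Corollary~\ref{co:main}). For $m\ge4$, one estimator attains the left-hand exponent on this whole set. For $m=3$, our estimator depends on the neighborhood.
\end{itemize}
For fixed $d$, the generic exponents are therefore
\[
a_j\asymp m^{D/d}\quad(D\text{ fixed},\ m\to\infty),
\qquad
a_j\asymp D^{(m-1)/d}\quad(m\ge3\text{ fixed},\ D\to\infty).
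\]
Consider, for example, a generic surface in $\R^D$ with $D$ large. With two derivatives, the exponent $2$ of \citet{Chen2026} for tangent planes is optimal. With three, the optimal exponent is of order $D$, for tangent planes and curvature alike.

All results concern exact population derivatives, as $\sigma\to0$ with $d,D,m$ fixed. We make no claim about sample size or computational cost.

\section{Notation and Preliminaries}\label{sec:prelim}
This section sets up the recovery problem and rewrites it in terms of moments. The lemmas are proved in Appendix~\ref{app:prelim}.

\subsection{Geometric Setup and Optimal Exponents}
Fix $1\le d<D$. A submanifold is always a compact $C^\infty$ submanifold of $\R^D$ of dimension $d$, without boundary. A basic neighborhood of $M$ consists of the images of all embeddings that are $C^k$-close to the inclusion, for some $k$. With $\mu$ the volume measure, set
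\[
P_\sigma(y)=\frac{1}{\mu(M)(2\pi\sigma^2)^{D/2}}\int_M e^{-|z-y|^2/(2\sigma^2)}\,\dd\mu(z),
\qquad
J^m_\sigma(M,y)=\big(\nabla^i\log P_\sigma(y)\big)_{i=1}^m .
\]
Suppose that $y$ has a unique nearest point $x\in M$. Let $P_T$ be the orthogonal projector onto $T_xM$, and let $\Pi_x$ be the second fundamental form. The two targets are
\[
\Psi_1(M,y)=P_T,\qquad \Psi_2(M,y)=\Pi_x(P_T\,\cdot\,,P_T\,\cdot\,).
\]
Fix a tube radius $\varrho>0$ smaller than the reach of $M$. Our bounds on exponents hold for every such choice. We only use neighborhoods whose members have reach greater than $\varrho$.

\begin{definition}
For a neighborhood $\cU$ of $M$ and $j\in\{1,2\}$, let
\[
R_j(\cU,\sigma)=\inf_\Phi\ \sup_{M'\in\cU}\ \sup_{\dist(y,M')\le\varrho}
\big|\Phi\big(y,J^m_\sigma(M',y)\big)-\Psi_j(M',y)\big|,
\]
where the infimum is over all functions $\Phi$. The \emph{optimal exponent} $a_j(M,m)$ is the supremum of the $a\ge0$ such that $R_j(\cU,\sigma)=O(\sigma^a)$ for some $\cU$ independent of $\sigma$.
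\end{definition}

\subsection{Posterior Moments}
Let $\nu$ be the posterior at $y$, that is, the probability measure on $M$ proportional to $e^{-|z-y|^2/(2\sigma^2)}\dd\mu(z)$. Let $\cP_m$ be the space of polynomials of degree at most $m$ on $\R^D$. Its dimension is $N$.

\begin{lemma}\label{lem:moments}
We have $J^m_\sigma(M_1,y)=J^m_\sigma(M_2,y)$ if and only if the posteriors satisfy $\int p\,\dd\nu_1=\int p\,\dd\nu_2$ for all $p\in\cP_m$.
\end{lemma}

Orthonormal coordinates $z=(u,t)\in\R^d\times\R^q$ are \emph{adapted} at $x\in M$ if $x=0$ and $T_xM=\{t=0\}$. Near $x$, the submanifold is then a graph $t=f(u)$ with $f(0)=0$ and $\nabla f(0)=0$.

\begin{definition}
Fix an integer $K\ge3$. The pair $(M,y)$ is \emph{$L$-regular} if $\mu(M)\le L$ and there is $x\in M$ with $|y-x|\le L$ such that:
\begin{itemize}
\item[(R1)] $|z-y|^2-|x-y|^2\ge|z-x|^2/L$ for all $z\in M$;
\item[(R2)] in coordinates adapted at $x$, there is $f$ on $\{|u|<1/L\}$ with $\|f\|_{C^{K+1}}\le L$ whose graph lies in $M$ and contains $M\cap B(x,1/L)$.
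\end{itemize}
\end{definition}
An $L$-regular pair is $L'$-regular for every $L'\ge L$.

\begin{lemma}\label{lem:posterior}
Every $M$ has a neighborhood $\cU$ and a number $L$ such that $(M',y)$ is $L$-regular whenever $M'\in\cU$ and $\dist(y,M')\le\varrho$. Moreover, given $L,n,A$, all $L$-regular pairs satisfy, for small $\sigma$ and with uniform constants,
\[
\int|z-x|^n\,\dd\nu\le C\sigma^n,
\qquad
\frac{\dd\nu}{\dd\mu}\ge c\sigma^{-d}\quad\text{on }M\cap B(x,A\sigma).
\]
\end{lemma}

\subsection{Generic Notation}
Each finite-dimensional space of functions carries a fixed Euclidean norm $\|\cdot\|$. Unless we say otherwise, positive constants $c,C$ may depend on $d,D,m$ and on the reference submanifold. They never depend on $\sigma$, on the query point, or on the perturbation parameter $\theta$ introduced below.

\section{Lower Bounds Near Every Submanifold}\label{sec:lower}
In this section we construct submanifolds with equal derivatives and different geometry. Sampling is uniform, so there is no density to adjust, and all moments must be matched by moving the submanifold. The theorems are proved in Section~\ref{sec:pf-lower} and the lemmas in Appendix~\ref{app:lower}.

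\subsection{From First-Order to Exact Agreement}
We begin by moving to a nondegenerate reference submanifold.

\begin{lemma}\label{lem:reference}
Every nonempty open set $\cU$ contains a submanifold $M_0$ whose graph function $f$, in coordinates adapted at some point, has the following properties.
\begin{itemize}
\item[(i)] The quadratic forms $\nabla^2f_1(0),\dots,\nabla^2f_q(0)$ span a space of dimension $\min\{q,\binom{d+1}2\}$.
\item[(ii)] For some $K_0$, the function $p(u,f(u))$ has a nonzero $K_0$-jet at $0$ for every nonzero $p\in\cP_m$.
\end{itemize}
\end{lemma}

Fix such an $M_0$. Fix also a smooth cutoff $0\le\chi\le1$, equal to $1$ near $0$ and compactly supported in the domain of $f$. Let $E$ be a finite-dimensional space of smooth $\R^q$-valued functions supported in the support of $\chi$. For small $h\in E$, replacing $f$ by $f+h$ gives a submanifold $M_h\in\cU$.

Consider linear maps $\theta\mapsto h_\theta\in E$ that are defined on a fixed Euclidean space and depend on $\sigma$. We call such a family \emph{admissible} if, for some $\epsilon>0$ and some $A$,
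\begin{itemize}
\item[(A1)] $\|h_\theta\|\le C\sigma^\epsilon|\theta|$ and $|h_\theta(0)|\le C\sigma^{1+\epsilon}|\theta|$;
\item[(A2)] for every $\R^q$-valued polynomial $\phi$ of degree at most $K_0+2$, there is $\theta$ with $h_\theta=\sigma^A\chi\phi$ and $|\theta|\le C\|\phi\|$.
\end{itemize}
For $\xi\in\R^d$ we use the query point $y_\xi=(\sigma^2\xi,0)$. Let $F_\xi(\theta)\in\R^{N-1}$ list the posterior means of the nonconstant monomials in $\cP_m$ for the pair $(M_{h_\theta},y_\xi)$. Let $G_\xi(\theta)=\Psi_j(M_{h_\theta},y_\xi)$.

\begin{theorem}\label{th:exact}
Consider an admissible family, a finite set $\Xi\subset\R^d$, and $b>0$. Suppose that for all small $\sigma$ and all $|\theta|\le1$ there are $\xi\in\Xi$ and a unit vector $v$ with
\[
\dd F_\xi(\theta)v=0,\qquad |\dd G_\xi(\theta)v|\ge c\sigma^b.
\]
Then for all small $\sigma$ there are $\xi\in\Xi$ and $\theta,\theta'$ in the unit ball with
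\[
F_\xi(\theta)=F_\xi(\theta'),\qquad |G_\xi(\theta)-G_\xi(\theta')|\ge c'\sigma^b.
\]
Consequently $R_j(\cU,\sigma)\ge c'\sigma^b/2$.
\end{theorem}
The smallest singular value of $\dd F_\xi$ may be a very high power of $\sigma$, but this power does not enter the conclusion. To check the hypothesis on $G_\xi$ we use the next lemma.

\begin{lemma}\label{lem:target}
Let $h\in E$ and $\sigma$ be small, let $\xi\in\Xi$, and put $g=f+h$. The point of $M_h$ nearest to $y_\xi$ is $(u_*,g(u_*))$, where
\begin{equation}\label{eq:nearest}
u_*+\nabla g(u_*)^\top g(u_*)=\sigma^2\xi.
\end{equation}
The derivative of $h\mapsto\Psi_j(M_h,y_\xi)$ in a direction $k\in E$ has norm at least
\[
c|\nabla^jk(u_*)|-C\sum_{i=0}^{j-1}|\nabla^ik(u_*)|.
\]
\end{lemma}

\subsection{Derivatives of Arbitrary Order}
\begin{theorem}\label{th:lower}
Let $m\ge1$ and $j\in\{1,2\}$, and let $\cU$ be any neighborhood of any submanifold $M$. For all small $\sigma$ there are $M_1,M_2\in\cU$ and a point $y$ within $O(\sigma^2)$ of both such that
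\[
J^m_\sigma(M_1,y)=J^m_\sigma(M_2,y),
\qquad
|\Psi_j(M_1,y)-\Psi_j(M_2,y)|\ge c\sigma^{8d\kappa}.
\]
In particular, $a_j(M,m)\le8d\kappa$.
\end{theorem}
The neighborhood may be small in any number of derivatives. The obstruction therefore persists under any finite amount of smoothness.

\subsection{The Gradient and the Hessian}
For $m=2$ the parameter count is far too optimistic in high codimension. A mean and a covariance record only inner products between the coordinate functions and the constant function. These are unchanged by an orthogonal transformation of $L^2(\nu)$ that fixes the constants. The proof of the next theorem uses an infinitesimal version of this freedom.

\begin{theorem}\label{th:hessian}
Assume $d\ge2$ and $q>(d+3)/2$. Then $a_1(M,2)\le2$ for every submanifold $M$. If also $d\ge3$, then $a_2(M,2)=0$.
\end{theorem}
In these dimensions, the exponent in Theorem~4.1 of \citet{Chen2026} cannot be improved from two derivatives near any submanifold. For $d\ge3$, a third derivative is necessary for any polynomial rate for the second fundamental form.

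\section{Recovery Near Generic Submanifolds}\label{sec:upper}
We now show that Theorem~\ref{th:lower} has the correct order once $m\ge3$. The theorems and the corollary are proved in Section~\ref{sec:pf-upper} and the lemmas in Appendix~\ref{app:upper}.

\subsection{An Interpolation Condition}
Fix $K\ge3$ and $x\in M$. Let $\cO$ be the ring of $K$-jets at $x$ of smooth functions on $\R^D$. Let $\fm$ be its maximal ideal, so that $\fm^{K+1}=0$. Let $I$ be the ideal of jets of functions that vanish on $M$. We identify a polynomial with its jet.

\begin{definition}
The submanifold is \emph{$(m,K)$-interpolating} at $x$ if $\cP_m+I^2=\cO$. It is \emph{strongly $(m,K)$-interpolating} at $x$ if $\cP_m+\fm I^2=\cO$. The same terms apply to germs of submanifolds.
\end{definition}

In concrete terms, write $M$ as a graph $t=f(u)$ in affine coordinates centered at $x$, and put $w=t-f(u)$. Then $(u,w)$ are local coordinates and $I=(w_1,\dots,w_q)$. The first condition says that the Taylor coefficients of $u^\alpha$ and $u^\alpha w_a$, up to total degree $K$, can be prescribed arbitrarily for a polynomial in $\cP_m$. The second also prescribes the coefficients of $w_aw_b$. Each condition says that a certain matrix has full row rank, and the entries of this matrix are polynomials in the $K$-jet of $f$.

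\begin{theorem}\label{th:stability}
Let $m\ge3$, and let $M$ be $(m,K)$-interpolating at every point. Then $M$ has a neighborhood $\cU$ with the following property. Suppose that $M_1\in\cU$, $\dist(y,M_1)\le\varrho$ and $J^m_\sigma(M_1,y)=J^m_\sigma(M_2,y)$. Suppose also that either
\begin{itemize}
\item[(a)] $M_2\in\cU$ and $\dist(y,M_2)\le\varrho$, or
\item[(b)] $M$ is strongly $(m,K)$-interpolating at every point and $(M_2,y)$ is $L$-regular.
\end{itemize}
Then for small $\sigma$,
\[
|\Psi_j(M_1,y)-\Psi_j(M_2,y)|\le C\sigma^{(K+1)/2-j},\qquad j=1,2.
\]
In case (b), the constant and the range of $\sigma$ may depend on $L$.
\end{theorem}

This gives two estimators. The \emph{local estimator} selects any $M_2\in\cU$ within distance $\varrho$ of $y$ that reproduces the observed derivatives. The \emph{global estimator} considers all submanifolds that reproduce them, and selects one for which $(M_2,y)$ is $L$-regular with the least positive integer $L$. Both return $\Psi_j(M_2,y)$. The global estimator needs no information about $M$ other than its dimension.

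\subsection{Generic Submanifolds Are Interpolating}
The rank conditions are algebraic, so we need only one example of each. The first example is suited to large $D$.

\begin{lemma}\label{lem:exampleA}
Let $m\ge3$ and $s\ge2$ be integers, and put $K=s^{m-1}$. For some $D_0$ with $d<D_0\le d^2m^3(s+1)^d$, there is an $(m,K)$-interpolating germ in $\R^{D_0}$. If $m\ge4$, it is strongly interpolating.
\end{lemma}

\begin{lemma}\label{lem:extension}
Suppose that the projection of a germ to a coordinate subspace of dimension greater than $d$ is an immersion, and that its image is $(m,K)$-interpolating. Then the germ itself is $(m,K)$-interpolating. The same holds for strong interpolation.
\end{lemma}

The second example is suited to large $m$.

\begin{lemma}\label{lem:exampleB}
Let $s\ge2$ be an integer, $\ell=Ds^d$, and $K<s^D/D^{d(d-1)}$. There is a smooth map $\gamma:\R^d\to\R^D$ such that the functions $p\circ\gamma$, $p\in\cP_\ell$, realize every $K$-jet at $0\in\R^d$.
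\end{lemma}

An example shows that the exceptional jets have positive codimension. To obtain interpolation at every point of a compact submanifold, we show that their codimension exceeds $d$.

\begin{theorem}\label{th:generic}
Let $m\ge3$ and $s\ge2$ be integers. Assume either
\begin{itemize}
\item[(I)] $D\ge2(dm)^3(s+1)^d$ and $K=s^{m-1}$, or
\item[(II)] $m\ge2\cdot3^dDs^d+2$ and $3\le K<s^D/D^{d(d-1)}$.
\end{itemize}
Then the submanifolds that are $(m,K)$-interpolating at every point form an open dense set. If $m\ge4$, the same holds for strong interpolation.
\end{theorem}

\subsection{The Order of the Optimal Exponent}
\begin{corollary}\label{co:main}
Let $m\ge3$. There are a constant $c>0$, depending only on $d$ and $\min\{m,D\}$, and an open dense set of submanifolds on which
\[
c\kappa-2\le a_j(M,m)\le8d\kappa,\qquad j=1,2.
\]
When $c\kappa>2$, the exponent $c\kappa-2$ is attained by the local estimator if $m=3$, and by the global estimator if $m\ge4$.
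\end{corollary}

\begin{remark}[Genericity is necessary]
Suppose that $M$ lies in a subspace $\R^{d+1}\subset\R^D$. Posteriors at points of this subspace do not depend on $D$. Applying Theorem~\ref{th:lower} inside the subspace gives $a_j(M,m)\le8d\binom{d+1+m}{m}^{1/d}$ for every $D$.
\end{remark}

\begin{remark}[What is not settled]
We do not know whether $c$ can be taken to depend on $d$ alone. We also do not know whether the global estimator attains the same order for $m=3$.
\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{Proofs for Section~\ref{sec:lower}}\label{sec:pf-lower}
We first record the variation of the moments. For $g=f+h$, put
\[
W=e^{-(|u|^2+|g|^2)/(2\sigma^2)},\qquad \cJ=\sqrt{\det(\mathrm{Id}+\nabla g^\top\nabla g)}.
\]
Let $\cJ_i\in\R^q$ be the gradient of $\cJ$ with respect to $\partial_ig$, so that $\cJ_i=\partial_ig+O(|\nabla g|^3)$. Since $|z-y_\xi|^2=|z|^2-2\sigma^2\xi\cdot u+\sigma^4|\xi|^2$, the posterior mean of $p$ for $(M_h,y_\xi)$ is $\cI_p(h)/\cI_1(h)$, where
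\begin{equation}\label{eq:I}
\cI_p(h)=\sigma^{-d}\int p(u,g)\,e^{\xi\cdot u}\,W\cJ\,\dd u+O(e^{-c/\sigma^2}).
\end{equation}
The last term comes from the part of $M_0$ outside the graph and does not depend on $h$. Hence
\begin{equation}\label{eq:dI}
\dd\cI_p(h)k=\sigma^{-d}\int\Big(\cJ\,(\nabla_tp-\sigma^{-2}pg)\cdot k+p\sum_{i=1}^d\cJ_i\cdot\partial_ik\Big)e^{\xi\cdot u}\,W\,\dd u.
\end{equation}

\subsubsection{Proof of Theorem~\ref{th:exact}}
\begin{proof}
Let $B$ be the closed unit ball of parameters, and let $\|\cdot\|_\infty$ be the supremum norm on $B$.

\emph{Step 1: slow variation.} Substitute $u=\sigma\zeta$ in \eqref{eq:I}. By (A1), the $\theta$-derivatives of $g/\sigma$ and of $\nabla g$ are $O(\sigma^\epsilon(1+|\zeta|))$. Both are affine in $\theta$, and all derivatives of the function $e^{-|\cdot|^2/2}$ are bounded. So the $n$-th $\theta$-derivative of $\cI_p(h_\theta)$ is $O(\sigma^{n\epsilon})$. Also $\cI_1(h_\theta)\to(2\pi)^{d/2}$ uniformly on $B$. Finally, $\Psi_j(M_h,y)$ is a smooth function of $(h,y)$ near $(0,0)$. Therefore
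\begin{equation}\label{eq:slow}
\|\nabla^nF_\xi\|_\infty+\|\nabla^nG_\xi\|_\infty\le C_n\sigma^{n\epsilon},\qquad n\ge1.
\end{equation}

\emph{Step 2: polynomial nondegeneracy.} At $h=0$, integration by parts in \eqref{eq:dI} gives
\[
\sigma^2\dd\cI_p(0)k=\sigma^{-d}\int k\cdot\big(p(u,f)\,S+\sigma^2e_p\big)e^{\xi\cdot u}\,W\,\dd u.
\]
Here $e_p$ is smooth, linear in $p$ and independent of $\sigma$, and
\[
S=\sum_{i=1}^d(u_i+f\cdot\partial_if)\cJ_i-\cJ f=\tfrac12\nabla^2f(0)(u,u)+O(|u|^3).
\]
Put $K_1=K_0+2$. By Lemma~\ref{lem:reference}, the $K_1$-jet of $p(u,f)S$ is an injective linear function of $p\in\cP_m$. Let $\|p\|=1$, and let $\phi$ be the Taylor polynomial of degree $K_1$ of $p(u,f)S+\sigma^2e_p$. Then $c\le\|\phi\|\le C$ for small $\sigma$, and so
\[
Q^2:=\sigma^{-d}\int\chi|\phi|^2e^{\xi\cdot u}\,W\,\dd u\ge c\sigma^{2K_1}.
\]
The Taylor remainder is $O(|u|^{K_1+1})$. By the Cauchy--Schwarz inequality,
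\[
\sigma^2\dd\cI_p(0)(\chi\phi)\ge Q^2-C\sigma^{K_1+1}Q\ge c\sigma^{2K_1}.
\]
If $p$ has no constant term and $\bar p$ is its posterior mean, then $\dd(\cI_p/\cI_1)=\dd\cI_{p-\bar p}/\cI_1$ and $\|p-\bar p\|\ge c\|p\|$. Together with (A2), this shows that $\dd F_\xi(0)$ is onto, with all $N-1$ singular values at least $c\sigma^{A+2K_1-2}$. Let $\omega_\xi$ be the wedge product of the differentials of the components of $F_\xi$. Then $|\omega_\xi(0)|$ is bounded below by a fixed power of $\sigma$.

\emph{Step 3: moving along a fiber.} Call a $\sigma$-dependent map $\omega$ from $B$ to a fixed Euclidean space \emph{tame} if $\|\nabla^n\omega\|_\infty\le C_n\sigma^{n\epsilon}$ for all $n$, and $\|\omega\|_\infty\ge\sigma^{A'}$ for some $A'$. If $n\epsilon>A'$, then $\omega/\|\omega\|_\infty$ is within $o(1)$ of its Taylor polynomial of degree $n-1$. Hence every sequence $\sigma\to0$ has a subsequence along which $\omega/\|\omega\|_\infty$ converges uniformly to a nonzero polynomial map. Each $\omega_\xi$ is tame, by \eqref{eq:slow} and Step 2.

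Suppose that the conclusion fails. Then along some sequence $\sigma\to0$, all pairs with equal $F_\xi$ have values of $G_\xi$ within $o(\sigma^b)$ of each other, uniformly. Pass to a subsequence along which $\omega_\xi/\|\omega_\xi\|_\infty\to\omega^0_\xi$ for every $\xi\in\Xi$. Choose $\theta_0\in B$ at which none of these finitely many polynomial maps vanishes.

Wherever $\omega_\xi\ne0$, and for any scalar function $\psi$, the ratio $|\dd\psi\wedge\omega_\xi|/|\omega_\xi|$ is the length of the projection of $\nabla\psi$ onto $\ker\dd F_\xi$. Apply the hypothesis at $\theta_0$. After passing to a further subsequence, there are a fixed $\xi$ and a fixed component $\psi$ of $G_\xi$ such that $\eta=\dd\psi\wedge\omega_\xi$ satisfies
\[
\|\eta\|_\infty\ge|\eta(\theta_0)|\ge c\sigma^b|\omega_\xi(\theta_0)|\ge c\sigma^b\|\omega_\xi\|_\infty.
\]
So $\eta$ is tame along this subsequence, and we may assume that $\eta/\|\eta\|_\infty\to\eta^0\neq0$.

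Choose a closed ball $B'$ in the interior of $B$ on which neither $\eta^0$ nor $\omega_\xi^0$ vanishes. For small $\sigma$ we have $\omega_\xi\ne0$ and $|\eta|/|\omega_\xi|\ge c\sigma^b$ on $B'$. The normalized projection of $\nabla\psi$ onto $\ker\dd F_\xi$ is then a smooth unit vector field on $B'$. Follow it from the center of $B'$ for a time equal to the radius. Along this path $F_\xi$ is constant, while $\psi$ increases by at least $c\sigma^b$. This is a contradiction.

The bound on $R_j$ follows from Lemma~\ref{lem:moments} and the triangle inequality.
\end{proof}

\subsubsection{Proof of Theorem~\ref{th:lower}}
\begin{proof}
Put $r=\lfloor4d\kappa\rfloor$ and $\Xi=\{0,\dots,r\}^d$. Let $E$ be spanned by the functions $e^{-\xi\cdot u}\chi\phi$, where $\xi\in\Xi$ and $\phi$ is an $\R^q$-valued polynomial of degree at most $\max\{r,K_0+2\}$. The family $h_\theta=\sigma^2\theta$, $\theta\in E$, is admissible with $\epsilon=1$ and $A=2$. Fix $\theta$ in the unit ball.

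Let $V$ be the space of $\R^q$-valued polynomials of degree at most $r$ with no terms of degree $0$ or $1$. We have
\[
\binom{r+d}{d}\ge\frac{(r+1)^d}{d!}>4^d\,\frac Nq\ge2(d+1)\frac Nq.
\]
Since $N\ge q$, it follows that $\dim V=q\big(\binom{r+d}{d}-d-1\big)>(d+1)N$.

For $\phi\in V$, insert $k_\xi=e^{-\xi\cdot u}\chi\phi$ in \eqref{eq:dI}, using the query point $y_\xi$. The exponentials cancel, and we get
\[
\dd\cI_p(h_\theta)k_\xi=L_{p,0}(\phi)-\sum_{i=1}^d\xi_iL_{p,i}(\phi),
\]
where each $L_{p,i}(\phi)$ is bilinear in $(p,\phi)$ and does not depend on $\xi$. Requiring all of them to vanish imposes at most $(d+1)N$ linear conditions on $\phi$. So there is $\phi\in V$ with $\|\phi\|=1$ such that
\[
\dd F_\xi(\theta)k_\xi=0\qquad\text{for every }\xi\in\Xi.
\]

It remains to find one $\xi$ at which the geometry moves. Put $\widetilde\phi(\zeta)=\phi(\sigma^2\zeta)$, so that $\|\widetilde\phi\|\ge c\sigma^{2r}$. A polynomial of degree at most $r$ that vanishes on $\Xi$ is zero. Hence $\max_{\xi\in\Xi}|\nabla^j\widetilde\phi(\xi)|$ is a norm on $V$ for $j=1,2$. Choose $\xi$ with $|\nabla^j\widetilde\phi(\xi)|\ge c\|\widetilde\phi\|$.

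The point $y_\xi$ is within $O(\sigma^2)$ of $M_{h_\theta}$. Thus $u_*$, $g(u_*)$ and $\nabla g(u_*)$ are all $O(\sigma^2)$, and \eqref{eq:nearest} gives $u_*=\sigma^2\xi+O(\sigma^4)$. For bounded $\zeta$ we have $k_\xi(\sigma^2\zeta)=e^{-\sigma^2\xi\cdot\zeta}\widetilde\phi(\zeta)$. Therefore
\[
\sigma^{2i}\nabla^ik_\xi(u_*)=\nabla^i\widetilde\phi(\xi)+O(\sigma^2\|\widetilde\phi\|),\qquad i=0,1,2.
\]
Lemma~\ref{lem:target}, applied in the direction $\sigma^2k_\xi$, now yields
\[
|\dd G_\xi(\theta)k_\xi|\ge c\sigma^{2-2j}\|\widetilde\phi\|\ge c\sigma^{2r}\ge c\sigma^{8d\kappa}.
\]
Since $\|k_\xi\|\le C$, Theorem~\ref{th:exact} applies with $b=8d\kappa$. Lemma~\ref{lem:moments} completes the proof.
\end{proof}

\subsubsection{Proof of Theorem~\ref{th:hessian}}
\begin{proof}
Fix $\cU$ and $\epsilon\in(0,1)$, and take $\Xi=\{0\}$. Filter the vectors $e\in\R^q$ by the order of vanishing of $e\cdot f$, which is finite for $e\ne0$ by Lemma~\ref{lem:reference}(ii). In an orthonormal basis adapted to this filtration,
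\[
f_a(u)=C_a(u)+O(|u|^{\ell_a+1}),\qquad 2=\ell_1\le\dots\le\ell_q,
\]
where the $C_a$ are linearly independent forms of degrees $\ell_a$. Exactly $n=\min\{q,\binom{d+1}2\}$ of the $\ell_a$ equal $2$. Our assumptions give $n>(d+3)/2$.

Let $\theta=(\vartheta,\beta,\phi)$. Here $\vartheta_a$ is a polynomial of degree at most $\ell_a$ for each $a\le q$, $\beta$ is an $n\times d$ matrix, and $\phi$ is as in (A2). Set $\beta_{ai}=0$ for $a>n$. With $\zeta=u/\sigma$, define
\[
(h_\theta)_a=\chi(u)\Big(\sigma^{\ell_a+\epsilon}\Big(\vartheta_a(\zeta)+\sigma\sum_{i=1}^d\beta_{ai}(\zeta_i^3-3\zeta_i)\Big)+\sigma^{\ell_q+1}\phi_a(u)\Big).
\]
This family is admissible. Fix $|\theta|\le1$, and consider bounded directions $v=(\dot\vartheta,\dot\beta,0)$. Write $k=h_v$.

Put $\widehat t_a=\sigma^{-\ell_a}t_a$. On the graph, up to factors polynomial in $|\zeta|$, we have $\widehat t_a=C_a(\zeta)+O(\sigma^\epsilon)$ and $e^{-|g|^2/(2\sigma^2)}\cJ=1+O(\sigma^2)$. In the same sense, the derivative of the latter along $v$ is $O(\sigma^{2+\epsilon})$. Let $Z$ be standard Gaussian in $\R^d$, and note that $Z_i^3-3Z_i$ is orthogonal to affine functions of $Z$. After division by $\sigma^\epsilon$, the derivatives along $v$ of the posterior means of $\widehat t_a$, $\widehat t_a\zeta_i$ and $\widehat t_a\widehat t_b$ are therefore
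\begin{equation}\label{eq:limit}
\E\dot\vartheta_a+O(\sigma^2),\qquad
\E[\dot\vartheta_aZ_i]+O(\sigma^2),\qquad
\E[\dot\vartheta_aC_b+\dot\vartheta_bC_a]+O(\sigma^\epsilon),
\end{equation}
where $b\le a$ and all polynomials are evaluated at $Z$.

The leading terms in \eqref{eq:limit} define a surjective linear map $\mathcal L$ of $\dot\vartheta$. Indeed, $1,\zeta_1,\dots,\zeta_d,C_1,\dots,C_a$ are linearly independent and have degree at most $\ell_a$. So the inner products of $\dot\vartheta_a$ with them can be prescribed, and we can solve successively for $a=1,\dots,q$. Surjectivity has the following consequence. For every $\dot\vartheta^0\in\ker\mathcal L$ and every $\dot\beta$, there is
\[
\dot\vartheta=\dot\vartheta^0+O\big(\sigma^\epsilon(|\dot\vartheta^0|+|\dot\beta|)\big),
\]
linear in $(\dot\vartheta^0,\dot\beta)$, for which all the derivatives \eqref{eq:limit} vanish exactly. The remaining moments are those of $u_i$ and $u_iu_l$. They impose $d(d+3)/2$ further linear conditions.

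For the tangent space, take $\dot\vartheta^0=0$. Since $nd>d(d+3)/2$, some unit $\dot\beta$ gives $\dd F_0(\theta)v=0$. For $a\le n$ the polynomial $\dot\vartheta_a$ is quadratic, so \eqref{eq:limit} gives $\partial_i\dot\vartheta_a(0)=\E[\dot\vartheta_aZ_i]=O(\sigma^2)$. By \eqref{eq:nearest}, $u_*=O(\sigma^3)$. Hence
\[
\partial_ik_a(u_*)=-3\sigma^{2+\epsilon}\dot\beta_{ai}+O(\sigma^{3+\epsilon})\quad(a\le n),
\qquad k(u_*)=O(\sigma^{2+2\epsilon}).
\]
Lemma~\ref{lem:target} and Theorem~\ref{th:exact} give $R_1(\cU,\sigma)\ge c\sigma^{2+\epsilon}$.

For the second fundamental form, let $d\ge3$ and take $\dot\beta=0$. Put $n_2=\binom{d+1}2$, so that $3\le n\le n_2$. For $a\le n$, choose $\dot\vartheta^0_a$ in the $n_2$-dimensional space of quadratic polynomials orthogonal to affine functions. Impose $\E[\dot\vartheta^0_aC_b+\dot\vartheta^0_bC_a]=0$ for $b\le a\le n$. The solutions form a space of dimension at least
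\[
nn_2-\binom{n+1}2\ge3n_2-6>\frac{d(d+3)}2.
\]
Solving successively for $a>n$ extends them linearly to elements of $\ker\mathcal L$. One unit element of this space therefore gives $\dd F_0(\theta)v=0$. For it, $|\nabla^2k(u_*)|\ge c\sigma^\epsilon$, while $|k(u_*)|+|\nabla k(u_*)|=O(\sigma^{1+\epsilon})$. As before, $R_2(\cU,\sigma)\ge c\sigma^\epsilon$.

Since $\cU$ and $\epsilon$ were arbitrary, both claims follow.
\end{proof}

\subsection{Proofs for Section~\ref{sec:upper}}\label{sec:pf-upper}

\subsubsection{Proof of Theorem~\ref{th:stability}}
\begin{proof}
By Lemma~\ref{lem:posterior}, we may assume that both pairs are $L$-regular for one $L$. In adapted coordinates, the matrix of $\cP_m\to\cO/I^2$ depends continuously on the $K$-jet of the graph function. By compactness, we may shrink $\cU$ so that this map has a uniformly bounded right inverse at all points of all members of $\cU$. In case (b) we do the same for $\cP_m\to\cO/\fm I^2$.

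Use coordinates adapted to $M_1$ at its point nearest to $y$, with graph function $f$. Let $x_2$ be the point of $M_2$ nearest to $y$. By Lemma~\ref{lem:moments}, the posteriors have the same moments up to degree $m$. Comparing their means gives $|x_2|\le C\sigma$. On $M_1$ we have $|t|\le C|z|^2$, so $\int|t|^2\dd\nu_2=\int|t|^2\dd\nu_1\le C\sigma^4$.

In the tangent coordinate $u'$ of $M_2$ at $x_2$, write $t=t(x_2)+Tu'+O(|u'|^2)$. Integrating $|t|^2$ over $|u'|\le\sigma$ and using the lower bound in Lemma~\ref{lem:posterior}, we get $|T|\le C\sigma$. Hence, in a ball of fixed radius about the origin, $M_2$ is the graph of a function $f+h$, with $h$ bounded in $C^{K+1}$. The coordinate $w=t-f(u)$ equals $0$ on $M_1$ and $h(u)$ on $M_2$.

We now choose a test polynomial. In case (b), take $p\in\cP_m$ with bounded coefficients and $p\equiv|w|^2$ modulo $\fm I^2$. Taylor's formula in $(u,w)$ gives
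\[
p=|w|^2+O(|z||w|^2)+O(|z|^{K+1}).
\]
In case (a), the $K$-jet of $h$ at $0$ has norm at most $\delta$, where $\delta\to0$ as $\cU$ shrinks. Take $p\equiv h(u)\cdot w$ modulo $I^2$, with $\|p\|\le C\delta$. Then
\[
p=h(u)\cdot w+O(\delta|w|^2)+O(|z|^{K+1}),
\]
and we fix $\cU$ so that $\delta$ is small. In both cases there is a ball $B_0$ of fixed radius about the origin such that
\[
|p|\le C|z|^{K+1}\ \text{ on }M_1\cap B_0,
\qquad
p\ge\tfrac12|h(u)|^2-C|z|^{K+1}\ \text{ on }M_2\cap B_0.
\]
Outside $B_0$ we have $|p|\le C|z|^{m+K+1}$. Since $\int p\,\dd\nu_1=\int p\,\dd\nu_2$, Lemma~\ref{lem:posterior} gives
\[
\sigma^{-d}\int_{|u|\le\sigma}|h(u)|^2\,\dd u\le C\sigma^{K+1}.
\]
Put $\alpha=(K+1)/2$. The Taylor remainder of $h$ after degree $K$ is $O(\sigma^{K+1})$ on this ball. Equivalence of norms on polynomials in $u/\sigma$ therefore gives, for each fixed $A$,
\begin{equation}\label{eq:h}
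\sup_{|u|\le A\sigma}|\nabla^ih(u)|\le C\sigma^{\alpha-i},\qquad i=0,1,2.
\end{equation}

It remains to compare the nearest points. Let $u_2=O(\sigma)$ be the $u$-coordinate of $x_2$, and let $\Gamma(u)$ be the gradient of $\frac12|(u,f(u))-y|^2$. Then $\Gamma(0)=0$, and the eigenvalues of $\nabla\Gamma(0)$ are at least $1/L$ by (R1). The corresponding gradient for $f+h$ vanishes at $u_2$, so $|\Gamma(u_2)|\le C\sigma^{\alpha-1}$ by \eqref{eq:h}. Hence $|u_2|\le C\sigma^{\alpha-1}$, and
\[
|\nabla^i(f+h)(u_2)-\nabla^if(0)|\le C\sigma^{\alpha-i},\qquad i=1,2.
\]
The target $\Psi_j$ is a smooth function of the first $j$ derivatives of the graph function at the nearest point. This proves the claim.
\end{proof}

\subsubsection{Proof of Theorem~\ref{th:generic}}\label{sec:pf-generic}
\begin{proof}
Openness follows from compactness, because the rank conditions are open. For density, let $\mathcal K$ be the vector space of $K$-jets at $0$ of maps $\R^d\to\R^D$. We use the following consequence of Thom's jet transversality theorem \citep[Chapter~II, \S4]{GG1973}. If $Y\subset\mathcal K$ is a finite union of submanifolds of codimension greater than $d$, then a dense set of smooth maps $M\to\R^D$ have no jet in $Y$, at any point of any chart of a fixed finite atlas. Semialgebraic sets are finite unions of submanifolds \citep{BCR1998}. So it suffices to place the exceptional immersive jets in a semialgebraic set of codimension at least $d+1$.

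\emph{Case (I).} Let $D_0$ be as in Lemma~\ref{lem:exampleA}. The germ of that lemma is a graph over some $d$ coordinates. For jets in $\R^{D_0}$ that are graphs over these coordinates, the maximal minors of the interpolation matrix are rational functions of the jet. One of them is not identically zero. Hence, outside a proper algebraic subset $Y^*$, every jet in $\R^{D_0}$ is immersive and interpolating, and strongly so if $m\ge4$.

Since $D\ge(d+1)D_0$, we can select $d+1$ disjoint blocks of $D_0$ coordinates. By Lemma~\ref{lem:extension}, an exceptional jet has all $d+1$ of its blocks in $Y^*$. This condition has codimension at least $d+1$.

\emph{Case (II).} Put $\ell_i=3^iDs^d$. Let $Y_i$ be the set of immersive jets $\gamma\in\mathcal K$ for which the functions $p\circ\gamma$, $p\in\cP_{\ell_i}$, do not realize all $K$-jets. These sets are semialgebraic and decreasing. By Lemma~\ref{lem:exampleB}, $Y_0$ has positive codimension. We claim that $\dim Y_{i+1}<\dim Y_i$ unless $Y_{i+1}$ is empty.

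Suppose not. A stratification of $Y_i$ compatible with $Y_{i+1}$ then gives a nonempty manifold $\Sigma\subset Y_{i+1}$ that is relatively open in $Y_i$. A polynomial vector field $V$ on $\R^D$ induces a vector field $\widehat V$ on $\mathcal K$, whose value at $\gamma$ is the jet of $V\circ\gamma$. This assignment preserves Lie brackets. If $\deg V\le3$, then composition with $\mathrm{id}+\delta V$ maps $\cP_{\ell_i}$ into $\cP_{\ell_{i+1}}$. So for $\gamma\in\Sigma$ and small $\delta$, the jet $\gamma+\delta\widehat V(\gamma)$ lies in $Y_i$. Thus $\widehat V$ is tangent to $\Sigma$.

The fields of degree at most $3$ generate all polynomial fields under brackets. To see this, use
\[
[z_b^2\partial_b,\,z^\alpha\partial_b]=(\alpha_b-2)z_bz^\alpha\partial_b,
\qquad
[z_az_b\partial_b,\,z^\alpha\partial_b]=(\alpha_b-1)z_az^\alpha\partial_b\quad(a\ne b).
\]
For $|\beta|\ge4$, the first identity produces $z^\beta\partial_b$ from lower degree if $\beta_b\notin\{0,3\}$, and the second does so otherwise. Hence every $\widehat V$ is tangent to $\Sigma$. At an immersive jet the vectors $\widehat V(\gamma)$ fill $\mathcal K$, so $\Sigma$ is open in $\mathcal K$. This contradicts $\Sigma\subset Y_0$ and proves the claim. In particular, $Y_d$ has codimension at least $d+1$.

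Finally, take an immersive jet outside $Y_d$ and write $\ell=\ell_d$, so that $\cP_\ell+I=\cO$. In adapted coordinates write $f_a=\sum_iu_ig_{ai}(u)$, and choose $p_{ai}\in\cP_\ell$ congruent to $g_{ai}$ modulo $I$. The polynomials $\widetilde w_a=t_a-\sum_iu_ip_{ai}\in\cP_{\ell+1}$ are congruent to $w_a$ modulo $\fm I$, so they generate $I$. Therefore
\[
\cO=\cP_\ell+\sum_a\widetilde w_a\cP_\ell+I^2,
\qquad
I^2=\operatorname{span}\{\widetilde w_a\widetilde w_b\}+\fm I^2.
\]
Since $m\ge2\ell+2$, the jet is strongly $(m,K)$-interpolating.
\end{proof}

\subsubsection{Proof of Corollary~\ref{co:main}}
\begin{proof}
The upper bound is Theorem~\ref{th:lower}. In the rest of this proof, constants depend only on $d$ and $\min\{m,D\}$.

If $m\le D$, then $N/q\le(D+1)^m/(D-d)\le CD^{m-1}$. Once $D$ exceeds a constant, the largest $s$ allowed in (I) gives $K\ge c_1D^{(m-1)/d}\ge c_2\kappa$. If $D<m$, then $N\le(m+1)^D$. Once $m$ exceeds a constant, the largest $s$ and $K$ allowed in (II) give $K\ge c_1m^{D/d}\ge c_2\kappa$.

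In either case, let $M$ lie in the open dense set of Theorem~\ref{th:generic}, taken with strong interpolation if $m\ge4$. By Theorem~\ref{th:stability}(a), the local estimator has exponent at least $(K+1)/2-j\ge c_2\kappa/2-2$. For $m\ge4$, note that all true pairs near $M$ are $L$-regular for one integer $L$. The pair selected by the global estimator is then $L$-regular as well, and Theorem~\ref{th:stability}(b) gives the same exponent.

In the remaining cases $\kappa$ is bounded by a constant. Decreasing $c$ makes $c\kappa-2\le0$ there, and the claim is trivial.
\end{proof}

\appendix

\section{Proof of Lemmas in Section~\ref{sec:prelim}}\label{app:prelim}

\subsection{Proof of Lemma~\ref{lem:moments}}
\begin{proof}
For $\lambda\in\R^D$, expanding the square gives
\[
\frac{P_\sigma(y+\sigma^2\lambda)}{P_\sigma(y)}=e^{-\sigma^2|\lambda|^2/2}\int e^{\lambda\cdot(z-y)}\,\dd\nu(z).
\]
The Taylor polynomial of degree $m$ of the left side at $\lambda=0$ determines $J^m_\sigma(M,y)$ and is determined by it. That of the right side has the same relation to the moments of degree at most $m$.
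\end{proof}

\subsection{Proof of Lemma~\ref{lem:posterior}}
\begin{proof}
By \citet[Theorem~4.18]{Federer1959}, the reciprocal of the reach is the supremum of $2\dist(z-x,T_xM)/|z-x|^2$ over distinct $x,z\in M$. By Taylor's formula, this supremum is continuous under $C^2$ perturbations of the embedding. So all members of a small neighborhood have reach at least some $\tau'>\varrho$. As $y-x$ is normal at the nearest point $x$,
\[
e(z):=|z-y|^2-|x-y|^2=|z-x|^2-2\langle y-x,z-x\rangle\ge(1-\varrho/\tau')|z-x|^2.
\]
This is (R1). The other conditions hold on a small $C^{K+1}$ neighborhood by compactness.

For an $L$-regular pair, $e(z)\ge|z-x|^2/L$ on all of $M$, and $e(z)\le C|z-x|^2$ on the graph. The rest of $M$ has volume at most $L$ and distance at least $1/L$ from $x$. Hence $\int|z-x|^ne^{-e(z)/(2\sigma^2)}\dd\mu\le C\sigma^{d+n}$, and for $n=0$ this integral is also at least $c\sigma^d$. Both estimates follow.
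\end{proof}

\section{Proof of Lemmas in Section~\ref{sec:lower}}\label{app:lower}

\subsection{Proof of Lemma~\ref{lem:reference}}
\begin{proof}
Choose quadratic forms $Q_1,\dots,Q_q$ whose span has the largest possible dimension. Choose real numbers $\lambda_1,\dots,\lambda_q$ that are linearly independent over $\mathbb Q$. Put
\[
f^*_a(u)=Q_a(u)+e^{\lambda_au_1}-1-\lambda_au_1-\tfrac12\lambda_a^2u_1^2.
\]
The analytic functions $u_1,\dots,u_d,f_1^*,\dots,f_q^*$ are algebraically independent. Since $\cP_m$ is finite-dimensional, $f^*$ satisfies (ii) for some $K_0$. It also satisfies (i).

Let $f^0$ be an adapted graph function of a member of $\cU$, and consider $f^0+\delta\chi(f^*-f^0)$, where $\chi$ is a cutoff equal to $1$ near $0$. Each of (i) and (ii) follows from the nonvanishing of a minor that is polynomial in $\delta$ and nonzero at $\delta=1$. So both hold for all sufficiently small $\delta\ne0$.
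\end{proof}

\subsection{Proof of Lemma~\ref{lem:target}}
\begin{proof}
Equation \eqref{eq:nearest} is the first-order condition for the nearest point. As $h$ and $\sigma$ tend to zero, so do $g(u_*)$ and $\nabla g(u_*)$. Differentiating \eqref{eq:nearest} in the direction $k$ therefore gives $|\dot u_*|\le o(1)\big(|k(u_*)|+|\nabla k(u_*)|\big)$. The derivative of $\nabla^ig(u_*)$ is $\nabla^ik(u_*)+O(|\dot u_*|)$.

The projector $\Psi_1$ is a smooth function of $\nabla g(u_*)$ with injective differential. The tensor $\Psi_2$ is an injective linear function of $\nabla^2g(u_*)$, with coefficients smooth in $\nabla g(u_*)$. The bound follows from the chain rule.
\end{proof}

\section{Proof of Lemmas in Section~\ref{sec:upper}}\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:exampleA}}
\begin{proof}
Let $e_1,\dots,e_d$ be the standard basis of $\mathbb Z^d$. Put
\[
H=\{s^le_i:0\le l\le m-2,\ 1\le i\le d\},
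\qquad
\Lambda_0=\bigcup_{l=0}^{m-2}s^l\{0,\dots,s\}^d,
\]
and let $\Lambda=\Lambda_0+(H\cup\{0\})+(H\cup\{0\})$. Then $|\Lambda|\le m(s+1)^d(dm)^2$. By expansion in base $s$, sums of $m-1$ elements of $\Lambda_0$ cover the box $\{0,\dots,K\}^d$.

Take coordinates $X_\lambda$ for $\lambda\in\Lambda\setminus\{0\}$, and set $X_0=1$. Our germ is $X_\lambda=e^{\lambda\cdot u}$ at $u=0$. Define ambient functions by $u_i=\log X_{e_i}$ and $X_\lambda=e^{\lambda\cdot u}(1+w_\lambda)$. Then $w_0=w_{e_i}=0$. The other $w_\lambda$ generate $I$, and together with $u$ they form local coordinates. Modulo $I^2$,
\begin{equation}\label{eq:monomial}
X_{\lambda_1}\cdots X_{\lambda_m}\equiv e^{(\lambda_1+\dots+\lambda_m)\cdot u}(1+w_{\lambda_1}+\dots+w_{\lambda_m}).
\end{equation}
Let $\mathcal A\subset\cO$ be the subring of jets in $u$ alone. Let $\mathcal Z$ be the vector space of all $\varphi\in\cO$ with $\mathcal A\varphi\subset\cP_m+I^2$. We must show that $1$ and all $w_\lambda$ belong to $\mathcal Z$. Note that the exponentials $e^{n\cdot u}$, with $n$ in any translate of the box, span $\mathcal A$. Indeed, their span contains a fixed unit times $\prod_i(e^{u_i}-1)^{\alpha_i}$ for every $|\alpha|\le K$.

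Let $\lambda,\lambda_1,\dots,\lambda_{m-1}\in\Lambda_0$ and $\eta,\eta'\in H$. Since $m\ge3$, we can form the polynomial
\[
\sum_{a,b\in\{0,1\}}(-1)^{a+b}X_{\lambda+a\eta+b\eta'}\,X_{\lambda_1+(1-a)\eta}\,X_{\lambda_2+(1-b)\eta'}\prod_{l=3}^{m-1}X_{\lambda_l}.
\]
All four monomials have the same total exponent $n=\lambda+\eta+\eta'+\sum_l\lambda_l$. By \eqref{eq:monomial}, the polynomial is congruent to
\[
e^{n\cdot u}\big(w_{\lambda+\eta+\eta'}-w_{\lambda+\eta}-w_{\lambda+\eta'}+w_\lambda\big).
\]
As the $\lambda_l$ vary, $n$ covers a translate of the box. So this second difference lies in $\mathcal Z$.

Every $\lambda\in\Lambda_0$ is reached from $0$ by steps in $H$ that stay in $\Lambda_0$. Summing second differences along such a path gives $w_{\lambda+\eta}-w_\lambda-w_\eta\in\mathcal Z$ for all $\lambda\in\Lambda_0$ and $\eta\in H$. In particular, $w_{s^{l+1}e_i}\equiv s\,w_{s^le_i}$ modulo $\mathcal Z$. Since $w_{e_i}=0$, we get $w_\eta\in\mathcal Z$ for $\eta\in H$, and then $w_\lambda\in\mathcal Z$ for $\lambda\in\Lambda_0$.

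Now \eqref{eq:monomial}, with all indices in $\Lambda_0$, gives $1\in\mathcal Z$. Taking one index to be an arbitrary $\lambda\in\Lambda$ and the others in $\Lambda_0$ gives $w_\lambda\in\mathcal Z$. The germ is thus interpolating.

Finally let $m\ge4$. Whenever $\lambda,\lambda+\eta\in\Lambda$ and $\eta\in H$, the quadric $X_{\lambda+\eta}-X_\lambda X_\eta$ is congruent to $w_{\lambda+\eta}-w_\lambda-w_\eta$ modulo $\fm I$. Every element of $\Lambda$ is reached from $0$ by steps in $H$ that stay in $\Lambda$. As above, the span of these linear forms therefore contains every $w_\lambda$. Products of two such quadrics have degree at most $4$ and span $I^2$ modulo $\fm I^2$. So the germ is strongly interpolating.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:extension}}
\begin{proof}
Use centered coordinates $(u,t,t')$, where $(u,t)$ are coordinates on the subspace and the germ is $t=f(u)$, $t'=g(u)$. Put $w'=t'-g(u)$. Let $\fb=I$ for interpolation and $\fb=\fm I$ for strong interpolation. A bar denotes the corresponding object in the variables $(u,t)$. The hypothesis is $\overline\cP_m+\overline I\,\overline\fb=\overline\cO$. Thus the space $\mathcal W=\cP_m+I\fb$ contains $\overline\cO$.

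Every polynomial is the $t_1$-derivative of another. Moreover, $\partial_{t_1}$ maps $\overline I\,\overline\fb$ into $\overline\fb$, with the loss of one order of jets. Differentiating the hypothesis therefore gives
\[
\overline\cP_{m-1}+\overline\fb+\overline\fm^{K}=\overline\cO.
\]
Given $\psi\in\overline\cO$, choose $p\in\overline\cP_{m-1}$ congruent to it modulo $\overline\fb+\overline\fm^K$. Modulo $I\fb$ we have $w'_a\psi\equiv w_a'p=t'_ap-g_ap$, so $w'_a\psi\in\mathcal W$. It follows that
\[
w'_aw'_b=t'_at'_b-w'_ag_b-w'_bg_a-g_ag_b\in\mathcal W.
\]
The elements of $\overline\cO$, the products $w'_a\psi$ and the products $w'_aw'_b$ span $\cO$ modulo $\fm I^2$. Hence $\mathcal W=\cO$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:exampleB}}
\begin{proof}
For $0\le a\le d-1$, put
\[
g_a(T)=\prod_{0\le l<a}(T-l)\prod_{a+q<l\le D-1}(l-T).
\]
This polynomial has degree $d-1$. At an integer $0\le i\le D-1$ it is positive if $a\le i\le a+q$, and zero otherwise. So the $g_a$ form a basis of the polynomials of degree less than $d$. Let $\Lambda$ be the $d\times D$ matrix with entries $s^{i-a}g_a(i)$. These are integers between $0$ and $D^{d-1}s^q$.

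Suppose that $\Lambda n=0$ for a nonzero $n\in\mathbb Z^D$. Then $\sum_in_is^ig(i)=0$ for every polynomial $g$ of degree less than $d$. So the monic polynomial $(T-s)^d$ divides $\sum_in_iT^i$ in $\mathbb Z[T]$. The first nonzero entry of $n$ is then a multiple of $s^d$. Consequently $\Lambda$ is injective on $\{0,\dots,s^d-1\}^D$. The image $\Omega$ of this set consists of $s^{dD}$ points of the grid $\{0,\dots,L-1\}^d$, where $L=D^ds^D$.

By the Schwartz--Zippel lemma, a nonzero polynomial of degree at most $K$ vanishes at no more than $KL^{d-1}$ points of this grid. Since $KL^{d-1}<s^{dD}$, it cannot vanish on $\Omega$.

Let $\gamma(u)=(e^{\lambda_i\cdot u})_i$, where the $\lambda_i$ are the columns of $\Lambda$. For each $\omega\in\Omega$, the function $e^{\omega\cdot u}$ is a monomial in $\gamma$ of degree at most $\ell$. Every linear functional on $K$-jets has the form $\varphi\mapsto Q(\partial)\varphi(0)$ with $\deg Q\le K$, and its value on $e^{\omega\cdot u}$ is $Q(\omega)$. So no nonzero functional annihilates all these monomials, and they span the $K$-jets.
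\end{proof}

\end{document}
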